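# Distributionally Robust Mixture-of-Experts Training Averages Out Its Own Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust MoE Training (DRMoET) reweights experts through a softmax of exponentially averaged losses. Teng, Li and Wen bound its expected squared gradient norm by $\widetilde O(T^{-1/2})$ plus an error floor. With $E$ experts, dual step $\eta$, loss noise $\sigma$ and decay $\beta$, the moving average contributes a floor of order $E^2\eta^2\sigma^2(1-\beta)$. We prove that the floor for the same algorithm and step sizes is $O(\eta^4\sigma^4(1-\beta)^2)$, independently of $E$, and we give a matching lower bound. A memory of order $T^{1/4}$ steps is therefore necessary and sufficient for the rate $T^{-1/2}$, where earlier analyses of moving-average methods use $T^{1/2}$. The smaller floor also permits a faster rate. With Lipschitz Hessians and bounded, unbiased stochastic gradients, an averaged checkpoint of the unchanged algorithm attains $\widetilde O(T^{-4/7})$.

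## 1 Introduction

Sparse Mixture-of-Experts models depend on whichever experts the router selects, so the weakest experts matter. DRMoET (Teng, Li and Wen, 2026) trains against them. Each layer keeps an exponential moving average (EMA) of expert losses, converts it into adversarial weights, and uses those weights in one backward pass.

The convergence theorem for this method leaves a residual proportional to the mean squared EMA error. Under minibatch noise and a fixed decay, this error persists however long training runs. The bound also multiplies it by the square of the number of experts.

The usual remedy is to lengthen the EMA until it tracks the population losses accurately. For step size $\gamma$, such arguments balance a noise term $1-\beta$ against a lag term of at least $\gamma^2/(1-\beta)$. Their sum is at least $2\gamma$, so these arguments cannot give a rate better than $T^{-1/2}$.

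In this work, we show that accurate tracking is unnecessary. The first-order effect of the EMA error acts as ordinary gradient noise, and only its second-order effect survives as bias. This gives three results for the unchanged training algorithm:

1. The factor $E^2\eta^2\sigma^2(1-\beta)$ in the floor improves to $\bigl(\eta^2\sigma^2(1-\beta)\bigr)^2$ (Theorem 4.1).
2. The new floor is attained up to an absolute constant (Theorem 4.2).
3. With Lipschitz Hessians and bounded gradients, $\widetilde O(\epsilon^{-7/2})$ steps give gradient norm $\epsilon$, in place of $\widetilde O(\epsilon^{-4})$ (Theorem 4.3).

## 2 Related work

We first review guarantees for moving-average methods, and then the ideas on which our proofs build.

**Robust and compositional training.** DRMoET adapts Group DRO (Sagawa et al., 2020) to experts. Its update is close to stochastic compositional gradient descent (Wang, Fang and Liu, 2017). Chen, Sun and Yin (2021) and Shen and Chen (2022) prove the rate $T^{-1/2}$ for such updates with $1-\beta$ of order $T^{-1/2}$. Their noise terms are linear in $1-\beta$. For general nonconvex–strongly-concave problems with Lipschitz gradients, the order $\epsilon^{-4}$ is tight (Wu et al., 2026). Variance reduction reaches $\epsilon^{-3}$ (Zhang and Xiao, 2020), but it changes the algorithm, needs smooth sample losses, and evaluates each sample at two points.

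**Bias in stochastic approximation.** Removing correlated noise with a Poisson equation is classical (Benveniste, Métivier and Priouret, 1990). Gast (2017) and Dieuleveut, Durmus and Bach (2020) show, in other settings, that bias can be the square of the typical fluctuation. Like Gast, we build the corrector from noise-free dynamics. Here the target moves with the iterates, the noise law may change arbitrarily, and the estimates must be uniform in $E$ and $\beta$.

**Rates under Lipschitz Hessians.** For ordinary stochastic optimization, the exponent $7/2$ is attained by SGD (Fang, Lin and Zhang, 2019) and by a momentum method (Cutkosky and Mehta, 2020). We borrow the splitting by Hessian sign from the former. Those results assume unbiased gradients, which DRMoET does not supply for its objective. Our contribution is that its single loop attains this exponent with a fixed minibatch size.

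## 3 Preliminaries

### 3.1 Objective and update

There are $L$ layers with $E\ge2$ experts each, and expert $(l,i)$ has risk $R_{l,i}(\theta)$. Following Teng et al., set
$$
F(\theta,\mu)=\sum_{l,i}\mu_{l,i}R_{l,i}(\theta),\qquad
\Phi_\eta(\theta)=\max_{\mu\in(\Delta_E)^L}\Big\{F(\theta,\mu)+\frac1\eta\sum_l\Omega(\mu_l)\Big\},
$$
where $\Omega(p)=-\sum_ip_i\log p_i+\frac12\|p\|_2^2$.

Write $\alpha=1-\beta\in(0,1)$. Starting from uniform $\mu_0$ and $\hat\ell_0=0$, step $t$ observes minibatch attributions $\ell_t$ at $\theta_t$ and performs
$$
\hat\ell_t=\beta\hat\ell_{t-1}+\alpha\ell_t,\qquad
\mu_{t,l}=\operatorname{softmax}(\mu_{t-1,l}+\eta\hat\ell_{t,l}),\qquad
\theta_{t+1}=\theta_t-\gamma_tg_t. \tag{1}
$$
The vector $g_t$ estimates $\nabla_\theta F(\theta_t,\mu_t)$ with bias at most $\varepsilon_{\rm bias}$. Throughout, $\tau\in\{1,\dots,T\}$ is drawn with $\Pr(\tau=t)\propto\gamma_t$.

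### 3.2 The existing guarantee

For $\gamma_t=\gamma_0/\sqrt t$, Theorem 4.1 of Teng et al. states
$$
\mathbb E\|\nabla\Phi_\eta(\theta_\tau)\|^2\le\widetilde O(T^{-1/2})+O\big(\varepsilon_{\rm bias}^2+L_{\theta\mu}^2L^2E^2\eta^2\varepsilon_{{\rm ema},T}^2\big). \tag{2}
$$
Here $L_{\theta\mu}$ measures the sensitivity of $\nabla_\theta F$ to $\mu$, and $\varepsilon_{{\rm ema},T}^2$ is the weighted mean of $\mathbb E\|\hat\ell_t-R(\theta_t)\|_\infty^2$. Independent noise of variance $\sigma^2$ leaves a limiting variance of $\sigma^2\alpha/(1+\beta)$ in the EMA. The last term of (2) is then at least of order $L_{\theta\mu}^2L^2E^2\eta^2\sigma^2\alpha$.

## 4 Method

### 4.1 DRMoET as perturbed SGD

Our main tool is an exact decomposition
$$
g_t=\nabla\Phi_\eta(\theta_t)+\zeta_t+b_t+c_{t-1}-c_t.
$$
The term $\zeta_t$ is a martingale difference whose variance is bounded uniformly in $\beta$ and $E$, and the terms $c_t$ telescope. Apart from a lag term, the bias $b_t$ has norm at most
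$$
\delta:=\varepsilon_{\rm bias}+8L_{\theta\mu}L\,\eta^2\sigma^2(1-\beta).
$$
For a constant step size, the shifted sequence $\theta_t-\gamma c_{t-1}$ thus performs SGD on $\Phi_\eta$ with a small bias.

### 4.2 Convergence Guarantees

The assumptions are listed in Appendix A.2. Conditions (A1)–(A4) are those of Teng et al. Condition (A5) says that minibatches are fresh, and it replaces their abstract EMA-error term.

The positive constants $C,a_0,a_1$ depend only on $L$, $\eta$ and the boundedness and Lipschitz constants in the assumptions. They do not depend on $E$, $\beta$, $T$, the step sizes or the dimension.

**Theorem 4.1 (Squared error floor).** *Assume (A1)–(A5).*

*(a) For $\gamma_t=\gamma_0/\sqrt t$ and every $\beta\in(0,1)$,*
$$
\mathbb E\|\nabla\Phi_\eta(\theta_\tau)\|^2\le C_{\gamma_0}\frac{\log(2T)+\alpha^{-2}}{\sqrt T}+4\delta^2,
$$
*where $C_{\gamma_0}$ may also depend on $\gamma_0$.*

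*(b) For a constant step size $\gamma\le a_0\alpha$,*
$$
\mathbb E\|\nabla\Phi_\eta(\theta_\tau)\|^2\le C\Big(\frac1{\gamma T}+\gamma+\frac{\gamma^2\log(2E)}{\alpha}\Big)+9\delta^2.
$$

Part (a) uses the algorithm, schedule, output and stationarity measure of (2). The EMA contribution to its floor cannot be reduced.

**Theorem 4.2 (The floor is attained).** *Let $L\ge1$ and $\kappa,\eta,\sigma>0$ with $\eta\sigma\le1$. There is a one-dimensional instance satisfying (A1)–(A5), with $E=2$, $L_{\theta\mu}=\kappa$ and $\varepsilon_{\rm bias}=0$, on which*
$$
\mathbb E\|\nabla\Phi_\eta(\theta_\tau)\|^2\ge a\,L_{\theta\mu}^2L^2\eta^4\sigma^4(1-\beta)^2
$$
*for every $T$, every $\beta$, and every nonincreasing schedule with $\gamma_1\le1/(\eta L\kappa^2)$. Here $a>0$ is an absolute constant.*

Suppose $\varepsilon_{\rm bias}=0$ and $\gamma=T^{-1/2}$. Theorem 4.1(b) gives the rate $O(T^{-1/2})$ whenever
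$$
C\log(2E)\,T^{-1/2}\le1-\beta\le T^{-1/4}.
$$
Theorem 4.2 shows that the order of the upper endpoint is exact.

For the faster rate we change only the reported checkpoint. Split $T=(n+1)K$ steps into blocks $I_i=\{iK+1,\dots,(i+1)K\}$, $0\le i\le n$, and record
$$
\bar\theta_i=\frac1K\sum_{t\in I_i}\theta_t,\qquad Q_i=\frac1K\sum_{t\in I_i}\|\theta_t-\bar\theta_i\|^2.
$$
Among blocks $1,\dots,n$, keep the $\lceil n/2\rceil$ with the smallest $Q_i$. Let $\bar\theta$ be the mean of a uniformly chosen kept block.

**Theorem 4.3 (Faster convergence).** *Assume (A1)–(A6). Let $0<\epsilon\le1/2$ satisfy $\epsilon\ge\varepsilon_{\rm bias}$, and set*
$$
1-\beta=\epsilon,\qquad\gamma=\frac{a_1\epsilon^{3/2}}{\sqrt{\log(2E/\epsilon)}},\qquad K=\lceil\epsilon^{-2}\rceil,\qquad n=\lceil1/\gamma\rceil.
$$
*Then $T\le C\epsilon^{-7/2}\sqrt{\log(2E/\epsilon)}$ and $\mathbb E\|\nabla\Phi_\eta(\bar\theta)\|^2\le C\epsilon^2$. For $\varepsilon_{\rm bias}=0$, the rate is $\widetilde O(T^{-4/7})$.*

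## 5 Discussion

**Why the rate improves.** The EMA now costs $\alpha^2+\gamma^2/\alpha$, up to a logarithm, and this is of order $\gamma^{4/3}$ at $\alpha=\gamma^{2/3}$. Checkpoint averaging lowers the usual SGD term $\gamma$ to the same order. Balancing against $1/(\gamma T)$ gives the exponent $4/7$.

**Limitations.** Like (2), our results concern the regularized objective, smooth routing and SGD steps. Bias from detached credits remains in $\varepsilon_{\rm bias}$. Theorem 4.3 needs the additional assumption (A6), and we do not claim that its exponent is optimal. Outside the floor, we have not optimized the dependence on $\eta$ and $L$.

## Conclusion

The bias that EMA noise causes in DRMoET is of second order. Identifying it gives a sharp error floor, determines the shortest memory compatible with the rate $T^{-1/2}$, and yields a faster rate under one more degree of smoothness.

## A Analysis of the averaged dynamics

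### A.1 Problem formulation

Write $f=\Phi_\eta$, $R_t=R(\theta_t)$ and $\xi_t=\ell_t-R_t$. Let $J_t$ be the Jacobian of $R$ at $\theta_t$, so that $J_t^\top v=\sum_{l,i}v_{l,i}\nabla R_{l,i}(\theta_t)$. Maps on $\mathbb R^E$ act layer by layer, and unmarked norms are Euclidean.

The symbol $\mathbb E_t$ conditions on the history before minibatch $t$. Quantities determined by that history are called *predictable*. The constant $C$ may change between lines. All upper bounds allow any initial $\mu_0\in(\Delta_E)^L$ and $\hat\ell_0\in[0,G]^{L\times E}$.

### A.2 Standing assumptions

The following hold at every step.

- **(A1) Bounded attributions.** The entries of $\ell_t$ and $R_t$ lie in $[0,G]$.
- **(A2) Regular risks.** Each $R_{l,i}$ is $L_R$-Lipschitz and has an $L_\theta$-Lipschitz gradient.
- **(A3) Primal gradients.** $\|\mathbb E_t[g_t-J_t^\top\mu_t]\|\le\varepsilon_{\rm bias}$ and $\mathbb E_t\|g_t\|^2\le M^2$.
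- **(A4) Dual coupling.** $\|\nabla_\theta F(\theta,\mu)-\nabla_\theta F(\theta,\mu')\|\le L_{\theta\mu}\sum_l\|\mu_l-\mu_l'\|_1$.
- **(A5) Fresh minibatches.** $\mathbb E_t\xi_t=0$, and $\mathbb E_t\|\xi_{t,l}\|_\infty^2\le\sigma^2$ for each $l$.

We may take $L_{\theta\mu}\le L_R$ and $\sigma\le G$. Only Theorem 4.3 uses the last assumption.

- **(A6) Higher regularity.** Each $\nabla^2R_{l,i}$ is $L_H$-Lipschitz, and $\|g_t\|\le M$ almost surely.

### A.3 The dual response

Let $\mathsf S$ denote softmax, and put $[h]=\frac12(\max_ih_i-\min_ih_i)$. This seminorm satisfies $[h]\le\|h\|_\infty$ and $[h]\le\frac12\|h\|_1$. With means and covariances taken under the softmax output $p$,
$$
D\mathsf S[h]_i=p_i(h_i-\bar h),\qquad
D^2\mathsf S[h,k]_i=p_i\big((h_i-\bar h)(k_i-\bar k)-\operatorname{Cov}(h,k)\big).
$$
The standard deviation of $h$ is at most $[h]$, so Cauchy–Schwarz gives
$$
\|D\mathsf S[h]\|_1\le[h],\qquad\|D^2\mathsf S[h,k]\|_1\le2[h][k]. \tag{3}
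$$
In particular, $p\mapsto\mathsf S(p+\eta r)$ is a $\frac12$-contraction in $\ell_1$. Denote its fixed point by $\phi(r)$.

**Lemma A.1 (Smoothness independent of $E$).** *The map $\phi$ is smooth, $\|D\phi[h]\|_1\le2\eta\|h\|_\infty$, and $\nabla f(\theta_t)=J_t^\top\phi(R_t)$. Moreover, $\|\nabla f\|\le LL_R$, and $\nabla f$ is Lipschitz with constant $L_\Phi=L(L_\theta+2\eta L_R^2)$. Under (A6), $\nabla^2f$ is $C$-Lipschitz.*

*Proof.* A maximizer of $\langle p,r\rangle+\Omega(p)/\eta$ is interior because of the entropy term. Its optimality condition is $p=\mathsf S(p+\eta r)$, so it equals $\phi(r)$. Danskin's theorem gives the gradient formula at every $\theta$.

The implicit function theorem makes $\phi$ smooth. Differentiating the fixed-point equation and using (3) gives $\|D\phi[h]\|_1\le\frac12\|D\phi[h]\|_1+\eta\|h\|_\infty$. A second differentiation gives $\|D^2\phi[h,k]\|_1\le16\eta^2\|h\|_\infty\|k\|_\infty$. The remaining claims follow from the product rule, since each $\phi(R_l)$ is a probability vector. ∎

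### A.4 Separating noise from bias

Fix one layer. For $p\in\Delta_E$ and $w,r\in\mathbb R^E$, define
$$
\lambda_{-1}=p,\qquad\lambda_k=\mathsf S(\lambda_{k-1}+\eta r+\eta\beta^kw),\qquad
V(p,w,r)=\sum_{k\ge0}\big(\lambda_k-\phi(r)\big).
$$
Thus $V$ is the total dual error that would accumulate if all later losses equalled $r$. Its entries sum to zero.

**Lemma A.2 (Corrector bounds).** *Measure $w$ and $r$ in $\ell_\infty$, and $V$ in $\ell_1$. Then*
$$
\|V\|_1\le2+\frac{2\eta\|w\|_\infty}{\alpha},\qquad
\|D_wV\|\le\frac{2\eta}{\alpha},
$$
$$
\|D_w^2V\|\le\frac{16\eta^2}{\alpha},\qquad
\|D_rV\|\le18\eta+\frac{16\eta^2\|w\|_\infty}{\alpha}.
$$

*Proof.* Put $q_k=\frac12\|\lambda_{k-1}-\phi(r)\|_1+\eta\beta^k\|w\|_\infty$. By (3), $\|\lambda_k-\phi(r)\|_1\le q_k$. Summing gives $\sum_{k\ge0}q_k\le2+2\eta\|w\|_\infty/\alpha$, which proves the first bound.

Differentiate in $w$ along a unit direction. By (3), $\|\lambda_k'\|_1\le x_k$, where $x_k=\frac12\|\lambda_{k-1}'\|_1+\eta\beta^k$. Hence $x_k\le2\eta$ and $\sum_kx_k\le2\eta/\alpha$. Also,
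$$
\|\lambda_k''\|_1\le\tfrac12\|\lambda_{k-1}''\|_1+2x_k^2,
$$
so $\sum_k\|\lambda_k''\|_1\le4\sum_kx_k^2\le16\eta^2/\alpha$.

Now differentiate in $r$ along a unit direction $h$. The softmax arguments defining $\lambda_k$ and $\phi(r)$ differ by at most $q_k$ in the seminorm $[\cdot]$, and $[\phi'+\eta h]\le2\eta$. Therefore
$$
\|\lambda_k'-\phi'\|_1\le\tfrac12\|\lambda_{k-1}'-\phi'\|_1+4\eta q_k.
$$
Since $\|\lambda_{-1}'-\phi'\|_1\le2\eta$, the sum over $k\ge0$ is at most $2\eta+8\eta\sum_kq_k$. All these series converge locally uniformly, which justifies termwise differentiation. ∎

Set $\theta_s=\theta_1$ for $s\le0$, and define the lag
$$
d_t=\alpha\sum_{k\ge1}\beta^{k-1}\|\theta_t-\theta_{t-k}\|.
$$

**Lemma A.3 (Gradient decomposition).** *Under (A1)–(A5),*
$$
g_t=\nabla f(\theta_t)+\zeta_t+b_t+c_{t-1}-c_t, \tag{4}
$$
*where $b_t$ and $c_{t-1}$ are predictable, $\mathbb E_t\zeta_t=0$, and $\mathbb E_t\|\zeta_t\|^2\le C$. Moreover,*
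$$
\|b_t\|\le\min\{C,\ \delta+Cd_t\},\qquad
\|c_t\|\le\frac C\alpha,\qquad
\mathbb E\|c_t\|^2\le C\Big(\frac{\log(2E)}\alpha+\frac{\beta^{2t}}{\alpha^2}\Big).
$$
*Under (A6), $\|\zeta_t\|\le C$ almost surely.*

*Proof.* Define the predictable averages $\bar R_t=\alpha\sum_{k\ge0}\beta^kR_{t-k}$ and $\bar J_t=\alpha\sum_{k\ge0}\beta^kJ_{t-k}$. Then $N_t=\hat\ell_t-\bar R_t$ satisfies $N_t=\beta N_{t-1}+\alpha\xi_t$ and $\|N_t\|_\infty\le G$. Put
$$
U_t=V(\mu_t,\beta N_t,\bar R_t),\qquad c_t=\bar J_t^\top U_t.
$$
Removing the first term of the series for $V$ gives $V(\mu_{t-1},N_t,\bar R_t)=\mu_t-\phi(\bar R_t)+U_t$. Consequently,
$$
\mu_t-\phi(\bar R_t)=A_t+B_t+U_{t-1}-U_t,
$$
where
$$
\begin{aligned}
A_t&=V(\mu_{t-1},\beta N_{t-1}+\alpha\xi_t,\bar R_t)-V(\mu_{t-1},\beta N_{t-1},\bar R_t),\\
B_t&=V(\mu_{t-1},\beta N_{t-1},\bar R_t)-V(\mu_{t-1},\beta N_{t-1},\bar R_{t-1}).
\end{aligned}
$$
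Lemma A.2 gives $\|A_{t,l}\|_1\le2\eta G$. Everything in $A_t$ except $\xi_t$ is predictable, so its linear Taylor term has conditional mean zero. Thus
$$
\|\mathbb E_tA_{t,l}\|_1\le\frac12\cdot\frac{16\eta^2}\alpha\cdot\alpha^2\sigma^2=8\eta^2\sigma^2\alpha. \tag{5}
$$

Substitution gives
$$
X_t:=g_t-\nabla f(\theta_t)-c_{t-1}+c_t=(g_t-J_t^\top\mu_t)+\bar J_t^\top A_t+\rho_t,
$$
with
$$
\begin{aligned}
\rho_t={}&\bar J_t^\top B_t+(\bar J_t-\bar J_{t-1})^\top U_{t-1}\\
&+(J_t-\bar J_t)^\top(\mu_t-\phi(\bar R_t))+J_t^\top(\phi(\bar R_t)-\phi(R_t)).
\end{aligned}
$$
Each entry of $R_t-\bar R_{t-1}$ and each row of $J_t-\bar J_{t-1}$ has size at most $C\min\{d_t,1\}$. The increments of $\bar R$ and $\bar J$ are $\alpha$ times these differences, which cancels the factor $1/\alpha$ in Lemma A.2. Likewise, $R_t-\bar R_t$ and $J_t-\bar J_t$ are $\beta$ times these differences. Hence $\|\rho_t\|\le C\min\{d_t,1\}$ and $\|X_t\|\le\|g_t\|+C$.

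Set $b_t=\mathbb E_tX_t$ and $\zeta_t=X_t-b_t$. If each $v_l$ sums to zero, then (A4), scaling and averaging give $\|\bar J_t^\top v\|\le L_{\theta\mu}\sum_l\|v_l\|_1$. Together with (A3) and (5), this proves the claims about $b_t$ and $\zeta_t$.

Finally, each coordinate of $N_t-\beta^tN_0$ is a sum of martingale differences bounded by $\alpha\beta^kG$, $k\ge0$. Azuma's inequality and a union bound give
$$
\mathbb E\|N_{t,l}\|_\infty^2\le C\big(\beta^{2t}+\alpha\log(2E)\big).
$$
The first bound of Lemma A.2 now gives both claims about $c_t$. ∎

### A.5 Convergence to stationarity

Define the predictable quantities
$$
y_t=\theta_t-\gamma_tc_{t-1},\qquad
e_t=\nabla f(\theta_t)-\nabla f(y_t)+b_t,\qquad
\Lambda_t=d_t^2+\gamma_t^2\|c_{t-1}\|^2.
$$
By Lemma A.3, both $\|e_t\|^2$ and $\|b_t\|^2$ are at most $2\delta^2+C\Lambda_t$, and
$$
y_{t+1}=y_t-\gamma_t\big(\nabla f(y_t)+e_t+\zeta_t\big)+(\gamma_t-\gamma_{t+1})c_t. \tag{6}
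$$

**Lemma A.4 (Descent).** *If the step sizes are nonincreasing and $\gamma_{t_0}L_\Phi\le1$, then*
$$
\sum_{t=t_0}^T\gamma_t\mathbb E\|\nabla f(\theta_t)\|^2
\le C\Big(1+\frac{\gamma_1}\alpha+\sum_{t\le T}\gamma_t^2+\sum_{t\le T}\gamma_t\mathbb E\Lambda_t\Big)+4\delta^2\sum_{t\le T}\gamma_t.
$$

*Proof.* Apply smoothness to the gradient step in (6), and Lipschitz continuity to its last term. For $t\ge t_0$,
$$
\mathbb E_tf(y_{t+1})\le f(y_t)-\frac{\gamma_t}2\|\nabla f(y_t)\|^2+\frac{\gamma_t}2\|e_t\|^2+C\gamma_t^2+\frac C\alpha(\gamma_t-\gamma_{t+1}).
$$
By (A1), all values $f(\theta_t)$ lie in a fixed interval of length $LG$. All values $f(y_t)$ therefore lie in one of length $LG+C\gamma_1/\alpha$. Sum over $t$ and use $\|\nabla f(\theta_t)\|^2\le2\|\nabla f(y_t)\|^2+C\Lambda_t$. ∎

**Proof of Theorem 4.1(a).** The triangle inequality gives $d_t\le\sum_{j=1}^{t-1}\beta^{j-1}\gamma_{t-j}\|g_{t-j}\|$. By Cauchy–Schwarz,
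$$
\mathbb Ed_t^2\le\frac{M^2}{\alpha}\sum_{j=1}^{t-1}\beta^{j-1}\gamma_{t-j}^2.
$$
Since the step sizes decrease and $\|c_t\|\le C/\alpha$, we obtain $\sum_t\gamma_t\mathbb E\Lambda_t\le C\alpha^{-2}\sum_t\gamma_t^3$.

At most $\gamma_0^2L_\Phi^2$ steps have $\gamma_tL_\Phi>1$. They contribute at most $C_{\gamma_0}$ because $\nabla f$ is bounded. Apply Lemma A.4 to the other steps, and use
$$
\sum_{t\le T}\gamma_t\ge\gamma_0\sqrt T,\qquad\sum_{t\le T}\gamma_t^2\le\gamma_0^2(1+\log T),\qquad\sum_{t\le T}\gamma_t^3\le3\gamma_0^3.\qquad∎
$$

**Proof of Theorem 4.1(b).** Take $a_0\le\min\{1,1/L_\Phi\}$, and set
$$
\mathcal G=\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2,\qquad
\mathcal D=\sum_{t\le T}\mathbb E\Lambda_t,\qquad
\mathcal R=\frac1\gamma+\frac{T\gamma^2\log(2E)}\alpha.
$$
Since $\gamma^2/\alpha^3\le1/\gamma$, Lemma A.3 gives $\gamma^2\sum_{t=0}^{T-1}\mathbb E\|c_t\|^2\le C\mathcal R$.

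Sum (4) over the steps from $\max\{1,t-k\}$ to $t-1$. The $c_j$ telescope and the $\zeta_j$ are orthogonal, so
$$
\sum_{t\le T}\mathbb E\|\theta_t-\theta_{t-k}\|^2
\le C\gamma^2\Big(k^2(\mathcal G+T\delta^2+\mathcal D)+kT+\frac k{\alpha^2}\Big)+C\mathcal R.
$$
The term $k/\alpha^2$ accounts for the repeated occurrences of $c_0$. The probability weights $\alpha\beta^{k-1}$ have mean $1/\alpha$ and second moment at most $2/\alpha^2$. Jensen's inequality therefore gives
$$
\mathcal D\le C(\gamma/\alpha)^2(\mathcal G+T\delta^2+\mathcal D)+C\mathcal R. \tag{7}
$$
For small $a_0$, the term $\mathcal D$ on the right can be absorbed. Lemma A.4 gives $\mathcal G\le C(1/\gamma+\gamma T+\mathcal D)+4T\delta^2$. After decreasing $a_0$ if necessary, we get
$$
\mathcal G\le C(\mathcal R+\gamma T)+\tfrac12(\mathcal G+T\delta^2)+4T\delta^2.
$$
Rearranging and dividing by $T$ proves the claim. ∎

Substituting the bound on $\mathcal G$ into (7), and using $\gamma^3/\alpha^2\le\gamma^2/\alpha$, also gives
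$$
\frac1T\sum_{t\le T}\mathbb E\big(\|e_t\|^2+\|b_t\|^2\big)
\le C\Big(\frac1{\gamma T}+\frac{\gamma^2\log(2E)}\alpha+\delta^2\Big). \tag{8}
$$
This estimate has no term of order $\gamma$, which is essential in Appendix A.7.

### A.6 Tightness of the floor

**Proof of Theorem 4.2.** Let $\psi(u)$ be the unique solution of $p=\tanh(p/2+u)$. It is increasing in $u$. Put $p_*=\psi(1)$ and $x=\eta\kappa\theta$. For $|x|\le2$, give every layer the two risks
$$
R_\pm(\theta)=\frac1\eta\Big(6+\frac{x^2}2-p_*x\pm(1+x)\Big),
$$
and continue them by their tangent lines outside this interval.

All layers observe $\ell_{t,\pm}=R_\pm(\theta_t)\pm\sigma\omega_t$, where the $\omega_t$ are independent uniform signs. Gradients are exact, and $x_1=2$. With $p_t=\mu_{t,+}-\mu_{t,-}$ and $u_t=\frac\eta2(\hat\ell_{t,+}-\hat\ell_{t,-})$, update (1) becomes
$$
\begin{aligned}
u_t&=\beta u_{t-1}+\alpha(1+x_t+\eta\sigma\omega_t),\\
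p_t&=\tanh(p_{t-1}/2+u_t),\\
x_{t+1}&=(1-h_t)x_t+h_t(p_*-p_t),
\end{aligned}
$$
where $u_0=p_0=0$ and $h_t=\gamma_t\eta L\kappa^2\le1$. Hence $|x_t|\le2$ for all $t$, and (A1)–(A5) hold with $G=14/\eta$, $M=4L\kappa$ and $L_{\theta\mu}=\kappa$. Moreover,
$$
|f'(\theta_t)|=L\kappa\,|x_t+\psi(1+x_t)-\psi(1)|\ge L\kappa|x_t|. \tag{9}
$$

Let $\tilde u_t,\tilde p_t$ follow the same recursions with $x_t$ replaced by zero. Then
$$
|p_t-\tilde p_t|\le\tfrac12|p_{t-1}-\tilde p_{t-1}|+\alpha\sum_{k=0}^{t-1}\beta^k|x_{t-k}|.
$$
Since the step sizes are nonincreasing, $\sum_{t\le T}\gamma_t|p_t-\tilde p_t|\le2\sum_{t\le T}\gamma_t|x_t|$. Also, $x_{T+1}\le x_1$ implies $\sum_{t\le T}\gamma_t(p_*-p_t)\le\sum_{t\le T}\gamma_tx_t$. Thus $D_t=p_*-\mathbb E\tilde p_t$ satisfies
$$
\sum_{t\le T}\gamma_tD_t\le3\sum_{t\le T}\gamma_t\mathbb E|x_t|. \tag{10}
$$

Because $\eta\sigma\le1$, the argument $s_t=\tilde p_{t-1}/2+\tilde u_t$ lies in $[0,5/2]$. On this interval $\tanh$ is strictly concave, with negative second derivative at $s_*=p_*/2+1$. By compactness, there are absolute constants $k_0,k_1>0$ such that
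$$
\tanh s\le p_*+k_0(s-s_*)-k_1(s-s_*)^2\qquad(0\le s\le5/2).
$$
Taking expectations gives
$$
D_t\ge k_0(D_{t-1}/2+\beta^t)+k_1\operatorname{Var}(s_t).
$$
In particular $D_t\ge0$ for all $t$, since $D_0=p_*>0$.

The variable $\tilde u_t$ is affine in the signs with nonnegative coefficients, and $\tilde p_{t-1}$ is nondecreasing in each sign. Their covariance is therefore nonnegative, and
$$
\operatorname{Var}(s_t)\ge\operatorname{Var}(\tilde u_t)=\eta^2\sigma^2\alpha\frac{1-\beta^{2t}}{1+\beta}\ge\tfrac12\eta^2\sigma^2\alpha(1-\beta^t).
$$
It follows that $D_t\ge\min\{k_0,k_1/2\}\,\eta^2\sigma^2\alpha$ for every $t$. Combine this with (9), (10) and Jensen's inequality. ∎

### A.7 Convergence of the averaged checkpoint

Assume (A6) and a constant step size $\gamma\le a_0\alpha$. The last term of (6) vanishes, and $\|e_t\|,\|\zeta_t\|\le C$ almost surely.

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $S$ is a sum of at most $m$ martingale differences in a Hilbert space, each of norm at most $B$, then $\Pr(\|S\|\ge u)\le2\exp(-u^2/(2mB^2))$.

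For an integer $m\ge4$, set $W_j=(1-j/m)^2$ and $\pi_k=W_{k-1}-W_k$. The numbers $\pi_1,\dots,\pi_m$ form a probability vector.

**Lemma A.5 (Movement is paid for by descent).** *Suppose $\varrho=\gamma^4m^3\log m$ is below a sufficiently small constant. There are constants $C_1,C_2$ such that, for every starting time $s$,*
$$
\begin{aligned}
\max_{0\le k\le m/2}\mathbb E\|y_{s+k}-y_s\|^2
\le{}&C_1\gamma m\sum_{k=1}^m\pi_k\mathbb E[f(y_s)-f(y_{s+k})]\\
&+C_2\gamma^2m\Big(1+\sum_{j=0}^{m-1}\mathbb E\|e_{s+j}\|^2\Big).
\end{aligned}
$$

*Proof.* Relabel time so that $s=0$. We may assume $\varrho\le1$, so $\gamma^2m\le1$. Let $H=\nabla^2f(y_0)$, and let $P$ project onto its nonnegative eigenspaces. Define
$$
\nu_0=0,\qquad\nu_{j+1}=(I-\gamma H)\nu_j-\gamma P\zeta_j,\qquad z_j=y_j-\nu_j,\qquad r_j=\|z_j-y_0\|.
$$
Then
$$
z_{j+1}=z_j-\gamma\big(\nabla f(z_j)+h_j\big)-\gamma(I-P)\zeta_j, \tag{11}
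$$
where $h_j=e_j+\nabla f(y_j)-\nabla f(z_j)-H\nu_j$ is predictable. Since the Hessian is Lipschitz,
$$
\|h_j\|\le\|e_j\|+C(r_j+\|\nu_j\|)\|\nu_j\|.
$$
With sums over $0\le j<m$, put
$$
Z=\sum W_j\mathbb E\|\nabla f(z_j)\|^2,\qquad Y=\sum W_j\mathbb E\|h_j\|^2,
$$
$$
X=(\gamma m)^{-2}\sum W_j\mathbb Er_j^2,\qquad\mathcal E=\sum\mathbb E\|e_j\|^2.
$$

*Size of the perturbations.* We have $\|(I-\gamma H)P\|\le1$. For each $j\le m$, the vector $\nu_j$ is therefore a sum of martingale differences of norm at most $C\gamma$. Pinelis's inequality gives
$$
\mathbb E\|\nu_j\|^4\le C\gamma^4m^2,\qquad\Pr\big(\|\nu_j\|^2>C\gamma^2m\log m\big)\le m^{-4}.
$$
Both $r_j$ and $\|\nu_j\|$ are at most $C\gamma m$ almost surely. Hence $\mathbb E[r_j^2\|\nu_j\|^2]\le C\gamma^2m\log m\,\mathbb Er_j^2+C\gamma^4$, and
$$
Y\le2\mathcal E+C\varrho(X+1).
$$
Summing (11) gives
$$
\mathbb Er_k^2\le4\gamma^2m\sum_{j<k}\mathbb E\big(\|\nabla f(z_j)\|^2+\|h_j\|^2\big)+C\gamma^2m. \tag{12}
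$$
The weights $W_j$ decrease, so $X\le4(Z+Y)+C$. For small $\varrho$, these two inequalities imply
$$
X\le C(Z+\mathcal E+1),\qquad Y\le Z/4+C(\mathcal E+1). \tag{13}
$$

*Descent along $z$.* Apply smoothness to the predictable step in (11), then Taylor's theorem to the noise step. The latter has conditional mean zero and lies in a subspace where $H$ is nonpositive. Only the change in the Hessian contributes to the upper bound. Also $\mathbb E\|h_j\|\le C+C\,\mathbb E\|\nu_j\|\le C$. Hence
$$
\mathbb E[f(z_{j+1})-f(z_j)]\le-\frac\gamma2\mathbb E\|\nabla f(z_j)\|^2+\frac\gamma2\mathbb E\|h_j\|^2+C\gamma^2(\mathbb Er_j+\gamma).
$$
Multiply by $W_j$ and sum by parts. Since $\gamma\sum W_j\mathbb Er_j\le\sqrt{\varrho X}$,
$$
\sum_k\pi_k\mathbb Ef(z_k)-\mathbb Ef(y_0)\le-\frac\gamma2Z+\frac\gamma2Y+C\gamma\big(\sqrt{\varrho X}+1\big). \tag{14}
$$

*Returning to $y$.* Taylor's theorem gives
$$
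f(y_k)-f(z_k)\le\|\nabla f(z_k)\|\|\nu_k\|+\tfrac12\nu_k^\top H\nu_k+C(r_k+\|\nu_k\|)\|\nu_k\|^2.
$$
Because $\nu_k$ lies in the range of $P$, we have $\nu_k^\top H\nu_k\ge0$ and
$$
\mathbb E\|\nu_{k+1}\|^2\le\mathbb E\|\nu_k\|^2-\gamma\,\mathbb E[\nu_k^\top H\nu_k]+C\gamma^2.
$$
Thus $\sum_{k<m}\mathbb E[\nu_k^\top H\nu_k]\le C\gamma m$.

For $k<m$, use $\pi_k\le3\sqrt{W_k}/m$, Cauchy–Schwarz and the moment bound on $\nu_k$. For $k=m$, use $\pi_m=m^{-2}$ and the Lipschitz continuity of $f$. This yields
$$
\sum_k\pi_k\mathbb E[f(y_k)-f(z_k)]\le C\gamma\big(\sqrt Z+\sqrt{\varrho X}+1\big). \tag{15}
$$

Add (14) and (15), and apply (13) and Young's inequality. The result is
$$
Z\le\frac4\gamma\sum_k\pi_k\mathbb E[f(y_0)-f(y_k)]+C(\mathcal E+1).
$$
For $j\le m/2$ we have $W_j\ge1/4$. By (12) and (13), $\mathbb E\|y_k-y_0\|^2\le C\gamma^2m(Z+\mathcal E+1)$ for $k\le m/2$. Substituting the bound on $Z$ completes the proof. ∎

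**Proof of Theorem 4.3.** Take $m=4K\le8\epsilon^{-2}$. Then $\varrho\le1024a_1^4$ and $\gamma\le a_1\alpha$, so (8) and Lemma A.5 apply for small $a_1$. The bound on $T$ follows from its definition. Since $\gamma T\ge K\ge\epsilon^{-2}$ and $\delta\le C\epsilon$, estimate (8) at horizon $T+m$ gives
$$
\sum_{t\le T+m}\mathbb E\big(\|e_t\|^2+\|b_t\|^2\big)\le CT\epsilon^2. \tag{16}
$$

*Movement within blocks.* Let $M_s$ denote the left side of Lemma A.5. The values $f(y_t)$ lie in a fixed interval of length $C$, so $\sum_{s\le T}[f(y_s)-f(y_{s+k})]\le Ck$. Summing the lemma gives
$$
\sum_{s\le T}M_s\le C\gamma m^2+C\gamma^2m(T+mT\epsilon^2)\le CT\gamma^2K^2\epsilon^2.
$$
For $i\ge1$, put $\Xi_i=\frac4K\sum_{s\in I_{i-1}}M_s$. If $t,t'\in I_i\cup\{(i+1)K+1\}$, both times are within $2K$ steps of every $s\in I_{i-1}$. Hence
$$
\mathbb E\|y_t-y_{t'}\|^2\le\Xi_i,\qquad\frac1n\sum_{i=1}^n\Xi_i\le C\gamma^2K^2\epsilon^2\le C\epsilon. \tag{17}
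$$
Since $\|\theta_t-y_t\|^2\le C\gamma^2/\alpha^2\le C\epsilon$, it follows that
$$
\sum_{i=1}^n\mathbb EQ_i\le Cn\epsilon. \tag{18}
$$

*Average gradients.* Let $\Gamma_i=\frac1K\sum_{t\in I_i}\nabla f(\theta_t)$. By (6),
$$
\Gamma_i=\frac{y_{iK+1}-y_{(i+1)K+1}}{\gamma K}-\frac1K\sum_{t\in I_i}(\zeta_t+b_t).
$$
Estimates (16) and (17), with the orthogonality of the $\zeta_t$, give $\frac1n\sum_{i=1}^n\mathbb E\|\Gamma_i\|^2\le C\epsilon^2$.

Expand $\nabla f(\theta_t)$ around $\bar\theta_i$ and average over the block. The linear terms cancel. Since $\nabla f$ is also bounded,
$$
\|\nabla f(\bar\theta_i)-\Gamma_i\|\le C\chi_i,\qquad\chi_i:=\min\{Q_i,1\}.
$$

*Selecting a block.* Estimate (18) holds from any initial state. Apply it conditionally to the run that starts after block $i$, and bound $\chi_{i+1}$ by one. Since $n\epsilon\ge1$,
$$
\mathbb E\Big[\sum_{j=i+1}^n\chi_j\ \Big|\ \text{history through }I_i\Big]\le Cn\epsilon.
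$$
Expanding the square therefore gives
$$
\mathbb E\Big(\sum_{i=1}^n\chi_i\Big)^2\le(1+Cn\epsilon)\sum_{i=1}^n\mathbb E\chi_i\le Cn^2\epsilon^2.
$$
Every kept block has $\chi_i\le\frac2n\sum_{j=1}^n\chi_j$ and is selected with probability at most $2/n$. We conclude that
$$
\mathbb E\|\nabla f(\bar\theta)\|^2\le\frac4n\sum_{i=1}^n\mathbb E\|\Gamma_i\|^2+\frac C{n^2}\,\mathbb E\Big(\sum_{i=1}^n\chi_i\Big)^2\le C\epsilon^2.\qquad∎
$$
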